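# What a Spare Slot Costs: The Sample Threshold of the Minimal-Usage Certificate for Signal Unmixing

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of components in a set of mixtures is unknown, one can fit an oversized pool and prefer the decomposition with the fewest component occurrences. Chang and Chen give a certificate for this criterion. It asks for a close fit, no more usage than the truth, a floor on the coefficients, and a spark margin on the learned pool. Their proof that a passing solution is the truth rests, under noise, on an open conjecture. This paper finds how many samples the certificate needs. Let each sample mix $k\ge2$ of $K$ components at random, and let the pool have $q$ spare slots. For fixed $k$ and a fixed small margin, the noiseless threshold is

$$\Theta\Big(\min\big\{K(q+\log K),\ K^{(k+1)/2}\sqrt{\log K}\big\}\Big),$$

for every $q$ and every true pool with a spark margin. Each spare slot costs order $K$ samples, until the cost stops at a birthday bound. Below the threshold, an explicit wrong solution passes with an exact fit. The same construction refutes the conjecture. Above the birthday bound, the certificate is valid at a constant noise level and for pools of any size, although for $k\ge4$ no support has yet occurred three times.

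## 1 Introduction

The spectrum of a mixture is a weighted sum of a few component profiles. An analyst who holds many such spectra rarely knows how many components they contain in total. The generative multivariate curve resolution model (gMCR) of Chang and Chen (2025) responds by giving the solver more slots than it should need. The solver minimizes *usage*, the number of component occurrences summed over the samples, and the count is read from the slots that remain in use.

A spare slot can also store part of a single sample. Chang and Chen exclude this by hypothesis. Without noise they assume that each sample's learned profiles span its true subspace, their condition (C7). With noise they assume Conjecture R, which says that enough samples with the same true support receive the same learned support. They leave open how much data makes these hypotheses unnecessary, and how that amount depends on the size of the pool.

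This paper answers both questions. There are $K$ true components and $K+q$ slots, and every sample contains $k$ components. There are three contributions.

- **An impostor that passes.** A component that occurs in $D$ sufficiently different samples can be deleted at the price of $kD$ new slots. The result fits exactly, has the usage of the truth, and has a spark margin independent of $K$, $D$, and the dimension (Theorem 1). Conjecture R is false for every $k\ge2$, even when every support recurs with diverse concentrations (Corollary 1).
- **Recovery from pairs.** With order $K^{(k+1)/2}\sqrt{\log K}$ random samples, every passing solution has the true supports and count, and its errors are linear in the noise (Theorem 2). The pool size is unrestricted. Conjecture R asks for $k$ samples on a common support, and the proof uses two.
- **The threshold at every pool size.** The upper and lower bounds meet, up to constants, at the expression in the abstract (Theorem 3). With an unrestricted pool, minimizing the count therefore needs polynomially fewer samples than minimizing usage (Corollary 2).

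## 2 Related Work

**How many samples make the factorization unique?** With the count known, Aharon et al. (2006) prove uniqueness from $(k+1)\binom Kk$ samples when both pools satisfy the spark condition. Hillar and Sommer (2015) remove the condition on the learned pool. For linearly independent profiles, Spielman et al. (2012) obtain $O(K\log K)$ samples in a Bernoulli model, and Cohen and Gillis (2019) give deterministic bounds. Recovering a profile by intersecting the spans of supports is a standard step in this literature, and it is used here too. Sitharam et al. (2014) bound dictionary size by counting degrees of freedom against generic data. Lemma 7 is a count of that kind.

**What changes when the pool is too large?** Garfinkle and Hillar (2019) allow $N>K$ slots and place no other condition on the learned pool. They recover some or all profiles from more than $(k-1)\binom Nk$ samples on each support of a suitable family. Sulam et al. (2020) bound the recovery error of oversized dictionaries through a generalization gap. Both sample bounds grow without limit in $N$.

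In the other direction, Garfinkle and Hillar, and Chang and Chen, note that a pool with one slot per sample can store the whole dataset. That example needs as many slots as samples. The impostor below needs fewer spare slots by a factor of order $K$, and it keeps a constant margin.

**What does a margin on the learned pool give?** The closest precedent for Theorem 2 is the recovery principle of Peng et al. (2026), whose constants do not depend on the dictionary size. They observe that a margin forces nearby points to use nearly the same learned support. Lemma 3 is a form of that observation. Their theorem concerns the population loss and uses a whole ball of points within one support. Here a support supplies two points, and the other $k-2$ dimensions of its span must be inferred from other supports.

## 3 The Model and the Certificate

**The model.** A pool is a matrix $S$ with unit columns. It has *margin* $s$ if $\|Sv\|\ge s\|v\|$ for every $2k$-sparse $v$. Fix $k\ge2$, $s_{\min}\in(0,1]$, and $0<c_{\min}<c_{\max}$. The true pool $S=(s_1,\dots,s_K)$ lies in $\mathbb R^d$ and has margin $s_{\min}$. The dimension is arbitrary, and $K$ may exceed it.

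Sample $m\in[M]$ has signal $x_m=Sc_m$. The support $J_m$ of $c_m$ has exactly $k$ elements, and the nonzero entries lie in $[c_{\min},c_{\max}]$. *Random samples* are independent, with a uniform support and independent uniform concentrations.

A *solution* consists of a learned pool $\hat S$ and coefficient vectors $\hat c_m$ with supports $A_m$. Its usage is $\sum_m|A_m|$. It has at most $K+q$ slots, where $q=\infty$ means no bound. Unused slots may be discarded.

**Definition 1 (Passing).** A solution passes at $(\gamma,\vartheta,\varepsilon)$ if

- (P1) $\|x_m-\hat S\hat c_m\|\le\varepsilon$ for every $m$;
- (P2) every $\hat c_m$ has at most $k$ nonzero entries, each at least $\vartheta$;
- (P3) $\hat S$ has margin $\gamma$.

These are conditions (C8)–(C10) of Chang and Chen, with the fit measured against the signal. Their conditions imply (P1) with $\varepsilon$ equal to the fit tolerance plus a bound on the noise norm. Conversely, a solution with $\varepsilon=0$ leaves the same residual on noisy observations as the truth does. Their usage condition follows from (P2). Their condition (C11) asks that $|A_m|\ge|J_m|$. The impostor of Theorem 1(a) satisfies it, and the upper bounds do not need it.

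**Definition 2 (Correctness).** A solution is *$t$-correct* if there is an injective map $\pi$ from $[K]$ to its slots such that, for all $m$ and $i$,

$$A_m=\pi(J_m),\qquad \|\hat s_{\pi(i)}-s_i\|\le t,\qquad |\hat c_{m,\pi(i)}-c_{m,i}|\le t .$$

A $0$-correct solution is the truth up to relabeling.

**Conjecture R.** Two samples form an *isolating pair* for $i$ if their supports meet exactly in $\{i\}$. A sample is *diversely served* if there are $k$ samples with its true support and its learned support whose $k\times k$ concentration matrix has smallest singular value at least a level $\gamma_{\mathrm c}>0$. Suppose every component has an isolating pair. The conjecture asserts that in any solution satisfying (C8)–(C11), every component has an isolating pair whose two samples are diversely served.

## 4 What a Spare Slot Costs: The Theory

The three theorems are stated formally and proved in Appendices A, B, and C. Constants never depend on $K$, $q$, $d$, $M$, or the particular pool.

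### 4.1 An Impostor That Passes

A wrong solution need not store all the data. It can keep $K-1$ true profiles and store only the samples that contain the remaining one. It must do so without losing the margin. Two stored samples can be combined to cancel the deleted profile, and retained profiles then cancel what is left. The construction prevents this by splitting each stored sample over $k$ private slots. Assembling two samples then takes all $2k$ slots that the margin examines.

**Theorem 1 (Impostor; informal).** *Suppose component $i$ occurs in $D\le K^k$ samples, no two nearly parallel.*

*(a) Some solution with $K-1+kD$ slots passes with an exact fit and a constant margin, has the usage of the truth, and has no profile near $\pm s_i$.*

*(b) If these samples have distinct supports and the true margin extends to $2k+1$ columns, the usage can be made strictly smaller than that of the truth.*

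Read literally, Conjecture R fails whenever supports do not repeat, since then even the truth is not diversely served. The case Chang and Chen single out as open is the one in which supports do repeat and a solution splits their samples among different learned supports. That case occurs.

**Corollary 1 (Conjecture R is false).** *For every $k\ge2$ and all large $K$, there are noiseless data on which every support occurs and the truth serves every sample diversely, but another solution satisfying (C8)–(C11) violates Conjecture R at every level $\gamma_{\mathrm c}>0$. That solution has the wrong count and misses a true profile.*

Theorem 2(c) of Chang and Chen remains valid as a conditional statement. The corollary shows that its conclusion can fail when the condition is dropped.

### 4.2 Recovery from Pairs

Two close samples must receive the same learned support. Call them a *twin*. The span of that learned support nearly contains their normalized difference. Twins first appear at every component when $M$ is of order $K^{(k+1)/2}\sqrt{\log K}$, and this number of samples suffices.

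**Theorem 2 (Recovery at any pool size; informal).** *Fix $\gamma,\vartheta>0$. With $M\ge CK^{(k+1)/2}\sqrt{\log K}$ random samples, with high probability, every solution that passes at $(\gamma,\vartheta,\varepsilon)$ with $\varepsilon\le\varepsilon_0$ is $C\varepsilon$-correct.*

The proof uses twins whose difference has the form $s_{j_1}+\eta s_{j_2}+\dots+\eta^{k-1}s_{j_k}$. If no learned representation of these profiles has a coefficient of size near $\eta$, the $k$ terms can be peeled off one at a time. A single difference then determines the whole span. Each profile can obstruct only $k$ scales, so one of $4k$ well-separated scales works for most profiles.

The route through Conjecture R cannot reach this sample size when $k\ge3$. The expected number of supports through a given component that occur at least $k$ times is at most $\binom{K-1}{k-1}\big(M/\binom Kk\big)^k$. Diverse service therefore needs $M=\Omega(K^{k-1+1/k})$. At $k=4$ this exponent is $3.25$, against $2.5$ in Theorem 2. For $k\ge4$, at the sample size of Theorem 2, the expected number of supports that occur three times is $O(K^{(3-k)/2}\log^{3/2}K)$, which tends to zero.

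### 4.3 The Threshold at Every Pool Size

Define

$$M^*(K,q)=\min\big\{K(q+\log K),\ K^{(k+1)/2}\sqrt{\log K}\big\}.$$

**Theorem 3 (Sample threshold; informal).** *Fix a small margin $\gamma>0$ and a floor $0<\vartheta\le c_{\min}$. There are constants $\kappa,C>0$ such that, for every $q$ and with high probability:*

*(a) if $M\le\kappa M^*$, some solution passes with an exact fit and misses a true profile;*

*(b) if $M\ge CM^*$, every solution that passes with an exact fit is the truth.*

Part (a) applies at every noise level. Theorem 2 is therefore optimal under noise, including its logarithmic factor, once $q\ge K^{(k-1)/2}\sqrt{\log K}$.

**Corollary 2 (Count against usage).** *Let $\gamma$ be as in Theorem 3, with $q=\infty$, $\varepsilon=0$, and $\vartheta\le c_{\min}s_{\min}$. Let the true margin extend to $2k+1$ columns. Among passing solutions, minimizing usage identifies the truth from $\Theta(K^{(k+1)/2}\sqrt{\log K})$ random samples. Minimizing the number of slots identifies it from $\Theta(K\log K)$.*

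## 5 Discussion

**What the threshold establishes.** The lower bound concerns the certificate and the criterion of minimal usage. It does not limit other estimators. By Corollary 2, the data determine the pool long before minimal usage does, even with the count unknown. This supports a choice in the solver of Chang and Chen, which keeps the checkpoint with the fewest components.

The margin is what limits the cost of spare slots. If it is weakened to linear independence, the threshold is $\Theta(K(q+\log K))$ for every finite $q$ (Appendix C).

**Scope and open questions.** The sparsity $k$ is fixed, and the constants of Theorem 2 deteriorate very quickly with it. Every support has exactly $k$ elements, so the theorems do not cover the benchmark of Chang and Chen, which includes pure samples. Learned profiles may have entries of either sign, as the certificate allows. The lower bound needs the demanded margin to be below a constant. The upper bound $K(q+\log K)$ is proved only without noise, and the threshold at constant noise remains open for $q\ll K^{(k-1)/2}\sqrt{\log K}$.

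## References

- M. Aharon, M. Elad, and A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 2006.
- Y.-T. Chang and S.-F. Chen. EB-gMCR: Energy-based generative modeling for signal unmixing and multivariate curve resolution. arXiv:2507.23600, 2025. Numbering follows the version that states Conjecture R.
- J. E. Cohen and N. Gillis. Identifiability of complete dictionary learning. *SIAM Journal on Mathematics of Data Science*, 2019.
- C. J. Garfinkle and C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Transactions on Signal Processing*, 2019.
- C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 2015.
- K. Peng, J. Kleinberg, and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.
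- M. Sitharam, M. Tarifi, and M. Wang. An incidence geometry approach to dictionary learning. *Canadian Conference on Computational Geometry*, 2014.
- D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
- J. Sulam, C. You, and Z. Zhu. Recovery and generalization in over-realized dictionary learning. arXiv:2006.06179, 2020.

## A Formal Statement and Proof of Theorem 1

Lemma 1 finds room for new directions without any assumption on $d$. The proof of the theorem builds the impostor from them and checks its margin.

**Notation.** Constants in this appendix depend only on $k,s_{\min},c_{\min},c_{\max}$, and the level $\omega$ below.

**Theorem 1, restated.** *Fix $\omega>0$. There are constants $\gamma_0\in(0,s_{\min}]$ and $K_0$ such that the following holds for $K\ge K_0$. Let $i\in[K]$, $I=\{m:i\in J_m\}$, and $D=|I|\le K^k$. Suppose $\sigma_{\min}([c_m\ c_{m'}])\ge\omega$ for all distinct $m,m'\in I$.*

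*(a) Some solution with $K-1+kD$ slots passes at $(\gamma_0,c_{\min},0)$. It has $|A_m|=k$ for every $m$, the sets $A_m$ with $m\in I$ are pairwise disjoint, and every learned profile is at distance at least $\gamma_0$ from $\pm s_i$.*

*(b) Suppose also that $D\ge1$, that the supports $J_m$ with $m\in I$ are distinct, and that $\|Sv\|\ge s_{\min}\|v\|$ for all $(2k+1)$-sparse $v$. Then some solution with $K-2+kD$ slots and usage $kM-1$ passes at $(\gamma_0,c_{\min}s_{\min},0)$.*

Distinct supports satisfy the hypothesis with $\omega=c_{\min}$, because each has a coordinate that the other lacks.

**Lemma 1 (Spare directions).** *Let $r=4k^2$. There is a constant $\Lambda\ge1$ such that, for large $K$, the list $s_1,\dots,s_K$ can be extended by unit vectors $b_1,b_2,\dots$ to length $K^{k+1}$ with the following property. In any linear combination $y$ of at most $r$ vectors of the list, the coefficient of each $b_l$ has absolute value at most $\Lambda\|y\|$.*

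*Proof. Step 1 (the dimension).* The profiles are $s_{\min}$-separated unit vectors, so comparing volumes gives $K\le(3/s_{\min})^d$. Define $\nu$ by $2\nu=(s_{\min}/3)^{(k+1)r+1}$. Then $(2\nu)^d\le K^{-(k+1)r-1}$.

*Step 2 (greedy choice).* The points of the unit ball within $\nu$ of a subspace of dimension at most $r$ are covered by $(3/\nu)^r$ balls of radius $2\nu$. At any stage, at most $K^{(k+1)r}$ subspaces are spanned by $r$ vectors already listed. Their $\nu$-neighborhoods fill at most a fraction $(3/\nu)^r/K$ of the ball, which is below one for large $K$. Choose a point outside them and normalize it. The new vector is at distance at least $\nu$ from the span of any $r$ predecessors.

*Step 3 (coefficients).* The last $b_l$ that appears in $y$ has coefficient at most $\|y\|/\nu$ in absolute value. Removing that term leaves a vector of norm at most $(1+1/\nu)\|y\|$. Repeating gives the claim with $\Lambda=(1+1/\nu)^r$. ∎

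*Proof of Theorem 1. Step 1 (construction).* Give each $m\in I$ its own $k-1$ vectors $b_{m,1},\dots,b_{m,k-1}$ from Lemma 1. With $\theta=\Lambda c_{\min}$, set

$$a_m=x_m-\theta\sum_{l=1}^{k-1}b_{m,l}.$$

Lemma 1 gives $\|a_m\|\ge c_{\min}$, and $\|a_m\|=O(1)$ by the triangle inequality. The learned pool consists of the $s_j$ with $j\ne i$ and, for each $m\in I$, the *group* $a_m/\|a_m\|,b_{m,1},\dots,b_{m,k-1}$.

A sample in $I$ uses its group, with coefficients $\|a_m\|,\theta,\dots,\theta$. Every other sample uses its true decomposition. The fit is exact, and all used coefficients are at least $c_{\min}$.

*Step 2 (incomplete groups).* Consider a combination with at most $2k$ nonzero coefficients,

$$y=\sum_m\alpha_ma_m+\sum_{m,l}\beta_{m,l}b_{m,l}+Sz,\qquad z_i=0 .$$

To prove a constant margin, it suffices to show that every coefficient is $O(\|y\|)$. Expanding $a_m$ gives

$$y=\sum_m\alpha_mx_m+Sz+\sum_{m,l}(\beta_{m,l}-\theta\alpha_m)b_{m,l}.$$

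This involves at most $2k(2k-1)\le r$ vectors of the list, so

$$|\beta_{m,l}-\theta\alpha_m|\le\Lambda\|y\|. \tag{1}$$

Call a group *complete* if all its coefficients are nonzero. In an incomplete group, either $\alpha_m=0$ or some $\beta_{m,l}=0$. In both cases (1) gives $\alpha_m=O(\|y\|)$.

*Step 3 (complete groups).* Put $v=z+\sum_{m\text{ complete}}\alpha_mc_m$. By Step 2, $\|Sv\|=O(\|y\|)$. A complete group takes $k$ of the $2k$ coefficients and adds at most $k$ coordinates to $v$. Hence $v$ is $2k$-sparse, and $\|v\|=O(\|y\|)$. There are three cases.

- With no complete group, $z=v$.
- With one complete group $m$, the coordinate $v_i=\alpha_mc_{m,i}$ bounds $\alpha_m$. Then $z=v-\alpha_mc_m$ is bounded too.
- With two complete groups $m,m'$, we have $z=0$ and $\omega\|(\alpha_m,\alpha_{m'})\|\le\|v\|$.

In each case $z$ and all the $\alpha_m$ are $O(\|y\|)$. By (1), so are all the $\beta_{m,l}$.

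*Step 4 (the missing profile).* The distance from $\pm s_i$ to $s_j$ is at least $s_{\min}$. By Lemma 1, its distance to $b_{m,l}$ is at least $1/\Lambda$, and its distance to $a_m/\|a_m\|$ is at least $c_{\min}/\|a_m\|$. This proves (a).

*Step 5 (lower usage).* For one $m_0\in I$, use $k-2$ vectors $b_{m_0,l}$ in place of $k-1$. If $k=2$, then $a_{m_0}=x_{m_0}$, whose norm is at least $c_{\min}s_{\min}$. Step 2 is unchanged. In Step 3, $v$ is now $(2k+1)$-sparse, which the stronger hypothesis covers. Three complete groups would need $3k-1>2k$ coefficients.

The only new case has two complete groups $m,m'$ and one nonzero $z_j$. The set $J_m\triangle J_{m'}$ has at least two elements, so one of them differs from $j$. That coordinate of $v$ bounds one of $\alpha_m,\alpha_{m'}$. Coordinate $i$ then bounds the other, and coordinate $j$ bounds $z_j$. This proves (b). ∎

*Proof of Corollary 1.* On each support take $k$ samples whose concentrations are the columns of $c_{\min}\mathbf 1\mathbf 1^\top+(c_{\max}-c_{\min})I_k$. This matrix has smallest singular value $c_{\max}-c_{\min}$, so the truth serves every sample diversely. Every component has an isolating pair.

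Apply Theorem 1(a) with $\omega=\min\{c_{\min},c_{\max}-c_{\min}\}$ and $D=k\binom{K-1}{k-1}$. The solution satisfies (C8)–(C11) with zero tolerance and uses $K-1+kD>K$ slots. No two samples containing $i$ share a learned support. Since $k\ge2$, none of them is diversely served. ∎

## B Formal Statement and Proof of Theorem 2

The proof has three layers. Layer I places all randomness in one event about twins. Layer II recovers at least half of the profiles by peeling. Layer III passes from recovered profiles to the others without accumulating error.

**Theorem 2, restated.** *Fix $\gamma,\vartheta>0$. There are $C,\varepsilon_0>0$, depending only on $k,s_{\min},c_{\min},c_{\max},\gamma,\vartheta$, with the following property. For $M\ge CK^{(k+1)/2}\sqrt{\log K}$ random samples, with probability $1-O(K^{-2})$, for every $\varepsilon\in[0,\varepsilon_0]$, every solution of any size that passes at $(\gamma,\vartheta,\varepsilon)$ is $C\varepsilon$-correct and uses exactly $K$ slots.*

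**Notation.** Lowering $\gamma$ admits more solutions, so assume $\gamma\le s_{\min}$. Write $V_J$ and $\hat V_A$ for the spans of the true profiles in $J$ and the learned profiles in $A$. For $|A|,|A'|\le k$, the margin gives two facts.

- (F1) If $\rho$ is $k$-sparse, its entries outside $A$ have absolute value at most $\operatorname{dist}(\hat S\rho,\hat V_A)/\gamma$.
- (F2) A vector within $t$ of both $\hat V_A$ and $\hat V_{A'}$ is within $(1+2k/\gamma)t$ of $\hat V_{A\cap A'}$.

For (F1), subtract the nearest point of $\hat V_A$ and apply the margin. For (F2), write the projection onto $\hat V_{A'}$ as $\hat S\rho$, apply (F1), and drop the entries outside $A$. Both facts also hold for the true pool. We also use that a unit vector within $t$ of the line through a unit vector $v$ is within $2t$ of $v$ or $-v$.

Set $\tau=\min\{1,\gamma\vartheta/8,(c_{\max}-c_{\min})/4\}$. We choose a small constant $\delta<\gamma/2$ first, and then a smaller constant $\eta_1\le\delta$. These determine

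$$\eta_{r+1}=\frac{\gamma}{4k}\Big(\frac{\eta_r}2\Big)^k\quad(1\le r\le4k),\qquad \zeta=\frac12\Big(\frac{\eta_{4k}}2\Big)^k,\qquad \varepsilon_0=\frac{\tau\zeta}2 .$$

Thus $\varepsilon\le\zeta\le\eta_1\le\delta$. In bounds on distances, $O(\cdot)$ hides constants that do not depend on $\delta$ or $\eta_1$.

Component $i$ is *$t$-pinned* if some learned profile is within $t$ of $\pm s_i$. For $t\le\delta$, the two margins show that this slot $\pi(i)$ is unique and that $\pi$ is injective.

### Layer I: twins (Lemmas 2 and 3)

Let $w$ be supported in $J$, with entries in $[0,1]$ and $\|w\|_1\le2$. A *twin of type $w$* on $J$ is a pair of samples $m,m'$ with support $J$ such that

$$\|u-w\|_1\le\zeta,\qquad u=(c_{m'}-c_m)/\tau .$$

For $J=\{j_1<\dots<j_k\}$ and $1\le r\le4k$, a twin has *kind $r$* if its type is $\sum_t\eta_r^{t-1}e_{j_t}$. It has *kind $0$ at $i$* if its type is $e_i$.

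A *fork of kind $r$ from $i$ into $P$* consists of two twins of kind $r$ on supports $J,J'\subseteq P\cup\{i\}$ with $J\cap J'=\{i\}$. For $r=0$, both twins have type $e_i$.

**Lemma 2 (The fork event).** *For large $C$, the following hold with probability $1-O(K^{-2})$.*

*(E1) Every nonempty $U\subseteq[K]$ with $|U|\le K/2$ contains an $i$ with a fork of kind $0$ into $[K]\setminus U$.*

*(E2) For every $r\in[4k]$, every $Q\subseteq[K]$ with $|Q|\ge K/4$ contains an $i$ with a fork of kind $r$ into $Q\setminus\{i\}$.*

*Proof. Step 1 (independent supports).* Adding samples preserves both properties, so take $M=\lceil CK^{(k+1)/2}\sqrt{\log K}\rceil$. Replace $M$ by a Poisson number of mean $M/2$, which exceeds $M$ with probability at most $e^{-M/6}$. Different supports now carry independent sets of samples. The number on each is Poisson with mean $\lambda=M/\big(2\binom Kk\big)$. Here $\lambda\to0$ and $\lambda^2\ge C^2K^{1-k}\log K$.

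*Step 2 (one twin).* Put $L=c_{\max}-c_{\min}$. If the nonzero entries of $c_m$ lie in $[c_{\min}+L/4,c_{\min}+L/2]$, then the cube of half-width $\tau\zeta/k$ around $c_m+\tau w$ lies in the concentration box. Two samples on $J$ therefore form a twin of a prescribed type with probability at least $p_0=(\tau\zeta/(2kL))^k$. For $\lambda\le1$, a support carries such a twin with probability at least $p_0\lambda^2/6$.

*Step 3 (one pair of sets).* Fix a kind and disjoint sets $U,P$ with $|P|\ge K/9$. Split $P$ into two parts of size at least $K/20$. For each $i\in U$ and each part, at least $(K/(20k))^{k-1}$ supports consist of $i$ and elements of that part. For large $C$, the probability that none carries the required twin is at most $K^{-3}$.

One twin from each part gives a fork. Different elements of $U$ use different supports. Hence the probability that no $i\in U$ has a fork into $P$ is at most $(2K^{-3})^{|U|}$.

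*Step 4 (union bounds).* Property (E1) fails with probability at most $\sum_{n\ge1}K^n(2K^{-3})^n=O(K^{-2})$. For (E2), split $Q$ into sets $U,P$ of size at least $K/9$. The failure probability is at most $4k\,2^K(2K^{-3})^{K/9}$. ∎

From here on, fix data satisfying (E1) and (E2), and fix any passing solution.

**Lemma 3 (A twin shares its learned support).** *The two samples of a twin have the same learned support $A$, and*

$$\operatorname{dist}(Su,\hat V_A)\le2\varepsilon/\tau,\qquad \operatorname{dist}(Sw,\hat V_A)\le2\zeta .$$

*Proof.* The two signals differ by at most $\tau\|u\|_1\le3\tau$. By (P1) and (P3), $\|\hat c_{m'}-\hat c_m\|\le(3\tau+2\varepsilon)/\gamma<\vartheta$. The floor then forces $A_m=A_{m'}$. Subtracting the two fits and dividing by $\tau$ gives the first bound. The second follows from $\|S(u-w)\|\le\zeta$. ∎

### Layer II: peeling (Lemmas 4 and 5)

By (E1) with $U=\{j\}$ and Lemma 3, each component $j$ has a $k$-sparse vector $\rho_j$ with $\|\hat S\rho_j-s_j\|\le2\zeta$. Fix one. Say that $j$ *blocks* $r\in[4k]$ if some entry of $\rho_j$ has absolute value in $(4\eta_{r+1}/\gamma,\,4\eta_r/\gamma]$. These intervals are disjoint, so each component blocks at most $k$ values of $r$.

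**Lemma 4 (One difference gives the span).** *Let a twin of kind $r\ge1$ on $J$ have learned support $A$. If no element of $J$ blocks $r$, then $\operatorname{dist}(s_j,\hat V_A)\le\eta_1$ for every $j\in J$.*

*Proof. Step 1 (the tails).* Write $\eta=\eta_r$ and $\beta=2(\eta/2)^k$, so that $4\zeta\le\beta\le\eta$. Set

$$y_t=\sum_{l=t}^k\eta^{l-t}s_{j_l},\qquad d_t=\operatorname{dist}(y_t,\hat V_A).$$

Then $\|y_t\|\le2$ and $y_t=s_{j_t}+\eta y_{t+1}$, with $y_{k+1}=0$. We show by induction that $d_t\le\beta(2/\eta)^{t-1}$. For $t\le k$ this bound is at most $\eta$. Lemma 3 gives the case $t=1$.

*Step 2 (the gap improves the estimate).* Assume the bound at some $t\le k$. Then

$$\operatorname{dist}(\hat S\rho_{j_t},\hat V_A)\le2\zeta+2\eta+d_t\le4\eta .$$

By (F1), the entries of $\rho_{j_t}$ outside $A$ have absolute value at most $4\eta/\gamma$. Since $j_t$ does not block $r$, they have absolute value at most $4\eta_{r+1}/\gamma=\beta/(2k)$. Dropping them gives

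$$\operatorname{dist}(s_{j_t},\hat V_A)\le2\zeta+\beta/2\le\beta. \tag{2}$$

*Step 3 (the next tail).* Since $y_{t+1}=(y_t-s_{j_t})/\eta$, we get $d_{t+1}\le(d_t+\beta)/\eta\le\beta(2/\eta)^t$. The induction is complete, and (2) holds for every $t\le k$. ∎

The next step is the anchoring argument of Chang and Chen, in a form suited to Lemma 4.

**Lemma 5 (Two spans pin a profile).** *Let $\eta_1$ be small. If $i$ has a fork of kind $r\ge1$ and no element of its two supports blocks $r$, then $i$ is $O(\eta_1)$-pinned.*

*Proof.* Let $J,J'$ be the supports and $A,A'$ the learned supports. Let the columns of $Z$ be the projections of the $s_j$, $j\in J$, onto $\hat V_A$. By Lemma 4, $Z$ differs from $(s_j)_{j\in J}$ by at most $\sqrt k\,\eta_1$ in operator norm. Hence $\sigma_{\min}(Z)\ge s_{\min}/2$, and the $k$ columns of $Z$ span $\hat V_A$.

Each unit vector of $\hat V_A$ is thus $Zv$ with $\|v\|\le2/s_{\min}$, and so lies within $O(\eta_1)$ of $V_J$. The same holds for $A'$ and $J'$.

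By Lemma 4 and (F2), the unit vector $s_i$ is within $O(\eta_1)$ of $\hat V_{A\cap A'}$. So $A\cap A'$ contains a slot. Its profile is within $O(\eta_1)$ of both $V_J$ and $V_{J'}$. By (F2) for the true pool, it is within $O(\eta_1)$ of the line through $s_i$. ∎

### Layer III: spreading (Lemma 6)

The conclusion of the next lemma is more accurate than its hypothesis. This lets it be applied repeatedly.

**Lemma 6 (Pinned neighbors pin a profile).** *Let $\delta$ be small. If $i$ has a fork of kind $0$ into a set of $\delta$-pinned components, then $i$ is $O(\zeta)$-pinned.*

*Proof.* Write the supports as $\{i\}\cup Y$ and $\{i\}\cup Y'$, where $Y,Y'$ are disjoint sets of size $k-1$. Let $A,A'$ be the learned supports. By Lemma 3, $s_i$ is within $2\zeta$ of both $\hat V_A$ and $\hat V_{A'}$.

*Step 1 (the neighbors are used).* Let $m$ be a sample of the first twin. Then $x_m-c_{m,i}s_i$ is within $O(\zeta)$ of $\hat V_A$. With the appropriate signs, $\sum_{j\in Y}\pm c_{m,j}\hat s_{\pi(j)}$ is therefore within $O(\delta)$ of $\hat V_A$. Its coefficients have absolute value at least $c_{\min}$, so (F1) gives $\pi(Y)\subseteq A$ for small $\delta$. Likewise $\pi(Y')\subseteq A'$.

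*Step 2 (one common slot).* Suppose $\pi(j')\in A$ for some $j'\in Y'$. Then $A=\pi(Y\cup\{j'\})$. The projection of $s_i$ onto $\hat V_A$ has a coefficient vector of norm at most $1/\gamma$, so $s_i$ is within $O(\delta)$ of $V_{Y\cup\{j'\}}$. The true margin makes that distance at least $s_{\min}$, a contradiction for small $\delta$. Hence $A\cap A'\subseteq A'\setminus\pi(Y')$, which has at most one element.

*Step 3 (pinning).* By (F2), $s_i$ is within $O(\zeta)$ of $\hat V_{A\cap A'}$. That space is therefore the line through one learned profile. ∎

### Assembly

*Proof of Theorem 2.* Fix $\delta$ small enough for Lemma 6 and for $(1+kc_{\max})\delta<\gamma c_{\min}$. Fix $\eta_1$ small enough that Lemmas 5 and 6 yield $\delta$-pinned components, and small enough for Step 4 below. Let $U$ be the set of components that are not $\delta$-pinned.

*Step 1 (half the components).* Each component blocks at most $k$ of the $4k$ scales, so some $r$ is blocked by at most $K/4$ components. Suppose $|U|>K/2$. Then the set $Q$ of elements of $U$ that do not block $r$ has size at least $K/4$. By (E2) and Lemma 5, some element of $Q$ is $\delta$-pinned, a contradiction. Hence $|U|\le K/2$.

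*Step 2 (all components).* If $U$ were nonempty, (E1) and Lemma 6 would pin one of its elements. So $U$ is empty.

*Step 3 (supports and signs).* Let $\xi_j\in\{\pm1\}$ be the sign with which $j$ is pinned, and put $\Delta=\max_j\|\xi_j\hat s_{\pi(j)}-s_j\|\le\delta$. Define $\tilde c_m$ by $\tilde c_{m,\pi(j)}=\xi_jc_{m,j}$, with zeros elsewhere. By (P1) and (P3),

$$\|\hat c_m-\tilde c_m\|\le(\varepsilon+kc_{\max}\Delta)/\gamma<c_{\min}. \tag{3}$$

Since $\hat c_m\ge0$, every $j\in J_m$ has $\xi_j=1$ and $\pi(j)\in A_m$. Thus $A_m=\pi(J_m)$. Every component occurs, by (E1), so all signs are positive and exactly $K$ slots are used.

*Step 4 (accuracy).* Fix $i$ and take a fork of kind $0$ from $i$, with supports $J,J'$. The twin on $J$ has $u_i\ge1/2$ and $\sum_{j\ne i}|u_j|\le\zeta$. Each $s_j$ with $j\in J$ is within $\Delta$ of $\hat V_{\pi(J)}$. The first bound of Lemma 3 gives

$$\operatorname{dist}(s_i,\hat V_{\pi(J)})\le2(2\varepsilon/\tau+\zeta\Delta).$$

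The same holds for $J'$. By (F2), $s_i$ is within $O(\varepsilon+\zeta\Delta)$ of the line through $\hat s_{\pi(i)}$. The two vectors have positive inner product, so $\|\hat s_{\pi(i)}-s_i\|=O(\varepsilon+\zeta\Delta)$.

Maximizing over $i$ gives $\Delta=O(\varepsilon+\zeta\Delta)$. Since $\zeta\le\eta_1$ is small, $\Delta=O(\varepsilon)$. Inequality (3) then bounds the concentration errors by $O(\varepsilon)$. ∎

## C Formal Statement and Proof of Theorem 3

Part (a) finds a component to which Theorem 1 applies. Part (b) combines Theorem 2 with a bound on how many samples the spare slots can store.

**Theorem 3, restated.** *Let $\gamma_0$ be the constant of Theorem 1 for $\omega=c_{\min}$. Fix $0<\gamma\le\gamma_0$ and $0<\vartheta\le c_{\min}$. There are $\kappa,C>0$, depending only on $k,s_{\min},c_{\min},c_{\max},\gamma,\vartheta$, such that the following hold for random samples as $K\to\infty$, uniformly in $q\in\{0,1,\dots,\infty\}$, $d$, and $S$.*

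*(a) If $M\le\kappa M^*(K,q)$, then with probability $1-o(1)$ some solution with at most $K+q$ slots passes at $(\gamma,\vartheta,0)$ and, for some $i$, has all its profiles at distance at least $\gamma_0$ from $\pm s_i$.*

*(b) If $M\ge CM^*(K,q)$, then with probability $1-O(K^{-2})$ every solution with at most $K+q$ slots that passes at $(\gamma,\vartheta,0)$ is $0$-correct.*

*Proof of part (a).* By Theorem 1(a), it suffices to find a component that occurs in at most $q/k$ samples, all with distinct supports. Deleting samples preserves this property. We may therefore use a Poisson number of samples with mean $2\kappa M^*$, which is at least $M$ with probability $1-o(1)$. The supports then carry independent Poisson counts with mean $\lambda=2\kappa M^*/\binom Kk$. Put $n_1=\binom{K-1}{k-1}$ and $n_2=\binom{K-2}{k-2}$, so that $n_1\lambda=2\kappa kM^*/K$.

*Step 1 (heavy supports).* Let $h=1$ if $q\le\log K$, and $h=2$ otherwise. Call a support *heavy* if it carries at least $h$ samples. This has probability $p\le\lambda^h$. If $h=1$, then $n_1p\le4\kappa k\log K$. If $h=2$, the second term of $M^*$ gives $n_1p=O(\kappa^2\log K)$. For small $\kappa$, both cases give $n_1p\le\frac14\log K$. In particular $p\to0$ and $n_2p\to0$.

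*Step 2 (second moment).* Let $X$ count the components that lie in no heavy support. Then

$$\mathbb EX=K(1-p)^{n_1}\ge\sqrt K,\qquad \mathbb E[X(X-1)]\le(\mathbb EX)^2(1-p)^{-n_2}.$$

By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ with probability $1-o(1)$. If $h=1$, these components never occur, and the proof is finished. If $h=2$, their samples have distinct supports, which finishes the case $q=\infty$.

*Step 3 (few occurrences).* Let $\log K<q<\infty$. Given that $i$ lies in no heavy support, its number of occurrences is binomial with parameters $n_1$ and $\lambda/(1+\lambda)$. The mean is at most $4\kappa kq\le q/(2k)$ for small $\kappa$. By Chebyshev's inequality, the number exceeds $q/k$ with probability at most $2k/\log K$.

By Markov's inequality, with probability $1-o(1)$, fewer than $\frac12\mathbb EX$ of the components counted by $X$ occur more than $q/k$ times. By Step 2, a suitable component remains. ∎

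**Notation for part (b).** Let $F_0$ be the field generated over $\mathbb Q$ by the entries of $S$. It is countable, and the $kM$ concentrations have a joint density. They are therefore almost surely algebraically independent over $F_0$. Assume this, and fix a solution that passes with $\varepsilon=0$ and has at most $K+q$ slots, with $q$ finite.

Let $U$ be the set of components that are not $0$-pinned. Let $P$ be the set of slots that pin a component, and let $W$ be the remaining slots. Then $|W|\le q+|U|$. Call sample $m$ *matched* if $\hat V_{A_m}=V_{J_m}$.

**Lemma 7 (Storage capacity).** *At most $(k+1)|W|$ samples are unmatched.*

*Proof. Step 1 (a small field).* Split $\hat c_m=(u_m,z_m)$ into its coordinates in $W$ and in $P$. Choose a set $B$ of samples such that $(u_b)_{b\in B}$ is a basis of the span $E$ of all the $u_m$. Then $|B|\le|W|$.

Let $F$ be generated over $F_0$ by the entries of $c_b$ and $\hat c_b$ for $b\in B$. Its transcendence degree over $F_0$ is at most $2k|B|$. The columns of $\hat S_P$ are signed true profiles. Hence each $\hat S_Wu_b=x_b-\hat S_Pz_b$ has entries in $F$.

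*Step 2 (one relation per unmatched sample).* Define

$$L_m=\{\hat S_Wu+\hat S_Pz:\ u\in E,\ \operatorname{supp}(u,z)\subseteq A_m\}.$$

When $u$ is written in the basis $(u_b)$, both the support constraints and the map have coefficients in $F$. So $L_m$ is a subspace defined over $F$, and $x_m\in L_m\subseteq\hat V_{A_m}$.

If $m$ is unmatched, then $V_{J_m}\not\subseteq L_m$, because $\dim\hat V_{A_m}\le k=\dim V_{J_m}$. Some linear form with coefficients in $F$ then vanishes on $L_m$ but not on $V_{J_m}$. Applied to $x_m$, it gives a nontrivial linear relation over $F$ among the $k$ concentrations of sample $m$.

*Step 3 (counting).* Let $H$ be the set of unmatched samples outside $B$. Adjoin their concentrations to $F$. By Step 2, the resulting field has transcendence degree at most $2k|B|+(k-1)|H|$ over $F_0$. It contains $k|B|+k|H|$ algebraically independent concentrations. Hence $|H|\le k|B|$, and at most $|H|+|B|\le(k+1)|W|$ samples are unmatched. ∎

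**Lemma 8 (Separation suffices).** *Suppose that for all distinct $i,j$, more than $k(k+1)(q+1)$ samples contain $i$ and not $j$. Then the solution is $0$-correct.*

*Proof.* Let $i\in U$, and consider the matched samples that contain $i$. If their supports intersected in exactly $\{i\}$, repeated use of (F2) with $t=0$ would give

$$\mathbb Rs_i=\bigcap V_{J_m}=\bigcap\hat V_{A_m}=\hat V_{\bigcap A_m},$$

and $i$ would be $0$-pinned. So some $j\ne i$ belongs to all these supports. This also holds, vacuously, if there are none. Every sample that contains $i$ and not $j$ is then unmatched.

A sample contains at most $k$ elements of $U$. If $U$ is nonempty, the number of unmatched samples therefore exceeds

$$(k+1)(q+1)|U|\ge(k+1)(q+|U|),$$

contrary to Lemma 7. So every component is $0$-pinned. Every component occurs, and Step 3 of the proof of Theorem 2, with $\varepsilon=\Delta=0$, finishes the argument. ∎

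*Proof of part (b).* If the second term of $M^*$ is the smaller, apply Theorem 2 with $\varepsilon=0$. Otherwise $M\ge CK(q+\log K)$.

A sample contains $i$ and not $j$ with probability $k(K-k)/(K(K-1))\ge1/K$. For large $C$, the Chernoff bound shows that at least $\frac C2(q+\log K)>k(k+1)(q+1)$ samples do so, except with probability at most $K^{-4}$. A union bound over $(i,j)$ gives the hypothesis of Lemma 8. ∎

*Proof of Corollary 2.* The truth passes. A passing solution with the fewest slots therefore has at most $K$ of them, and Theorem 3(b) with $q=0$ applies. Below $\kappa K\log K$ samples, the proof of part (a) shows that some component never occurs.

For usage, Theorem 2 gives the upper bound. Below $\kappa M^*(K,\infty)$, the proof of part (a) gives a component whose samples have distinct supports. Either it never occurs, or Theorem 1(b) gives a passing solution with less usage than the truth. ∎

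**The role of the margin.** Suppose (P3) is weakened to linear independence of every $2k$ learned profiles. Lemmas 7 and 8 still apply, since they do not use the value of $\gamma$.

For large $K$ we have $d>4k^2$. Any finite list of generic directions then satisfies the conclusion of Lemma 1 with some finite $\Lambda$. Random concentration vectors are almost surely pairwise linearly independent. The construction of Theorem 1 therefore has a positive margin for every $D$. Some component has $D\le kM/K$, so an impostor exists whenever $M\le K(q+1)/k^2$.

Together with the bound $\kappa K\log K$ for unobserved components, this gives the threshold $\Theta(K(q+\log K))$ for every finite $q$. Without a fixed margin, the cost of spare slots has no upper limit.
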